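\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont,enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kb}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\alg}{\mathfrak{A}}
\newcommand{\Csum}[1]{C^{\mathrm{sum}}_{\text{#1}}}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
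\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{When Can Quantum Cribbing Beat Full Cooperation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum multiple-access channel (MAC) with cribbing encoders is compared with full cooperation, in which one encoder knows both messages and controls both inputs, but has no cribbing system. The cribbing measurement of Transmitter~2 collapses the signal of Transmitter~1. The collapse is called reproducible if, on any number of uses of the cribbing channel, Transmitter~1 can prepare every collapsed state by herself. A zero--infinity law is established for all finite-dimensional cribbing channels. If the collapse is reproducible, then even non-causal cribbing never exceeds the full-cooperation capacity. Otherwise, for every large enough $k$, there are MACs acting on $k$ uses of the cribbing channel at a time for which strictly-causal cribbing, with quantum memory at Encoder~2, exceeds it by a factor exponential in $k$ and by an arbitrarily large additive amount. Single-letter tests of reproducibility are derived for classical and for isometric cribbing channels. The proof rests on a family of locked channels, whose regularized classical capacity is inversely proportional to the number of values of a key. As a by-product, a fixed number of feedback bits per channel use can raise the classical capacity by an arbitrarily large amount.
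\end{abstract}

\section{Introduction}
Cribbing is one of the simplest forms of cooperation over a multiple-access channel (MAC): one transmitter overhears the other and adapts its own signal. The classical model goes back to Willems and van der Meulen \cite{WvdM}, and partial cribbing was treated by Asnani and Permuter \cite{AP}. The natural benchmark for any such scheme is \emph{full cooperation}, in which the two transmitters are merged into one. For a classical MAC, the sum-rate with strictly-causal cribbing never exceeds this benchmark, whatever the cribbing observation may be.

The quantum MAC was studied by Winter \cite{Winter}, and with conferencing encoders by Boche and N\"otzel \cite{BN}. Pereg, Deppe, and Boche \cite{PDB} introduced quantum cribbing. In their model, the input of Transmitter~1 passes through a cribbing channel $\cL_{A_1\to A_1'E}$. Transmitter~2 measures $E$, while $A_1'$ continues to the communication channel. They pointed out that the measurement may collapse the state of $A_1'$, and they derived decode-forward regions, in which strictly-causal cribbing serves to learn the message of Transmitter~1.

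A quantum encoder has another use for information about the past. Bennett \emph{et al.} \cite{BDSS} showed that a sender who keeps a purification of her input can repair it after the fact, once she is told what the channel did. Smith and Smolin \cite{SS} used such retro-correction to prove that feedback can increase the classical capacity. In their channel, the sender must learn a uniformly random key exactly, and the length of the key grows with the gain. A general cribbing channel offers much less. Its observation may be very noisy, it may be informative only rarely, and an encoder who controls $A_1$ can bias whatever is being observed.

Here, we ask \emph{which cribbing channels make it possible to beat full cooperation}. The answer depends only on the states to which $A_1'$ can collapse. If Transmitter~1 can prepare all of them herself, then cribbing never beats full cooperation. If a single one is beyond her reach, however slightly and however rarely it occurs, then strictly-causal cribbing beats full cooperation by an unbounded amount, for suitable MACs that act on a fixed number of uses of the cribbing channel at a time. For example, a classical copy $|x\rangle\mapsto|x\rangle|x\rangle$ is of the first kind, whereas the same copy made coherently is of the second kind. So is a noise bit observed through a binary symmetric channel with crossover probability $0.499$.

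The difficulty lies in the upper bound on full cooperation, which must allow codewords that are entangled across channel uses. To this end, we construct channels with a key of $m$ values that carry an amount of entanglement of order $\ell$, and yet have classical capacity at most $\kappa\ell/m$. The constant $\kappa$ is absolute, and $\ell$ is arbitrarily large for fixed $m$. In contrast to \cite{SS}, the key therefore does not have to grow with the gain.

Section~\ref{sec:def} presents the model and related work, and Section~\ref{sec:tools} collects the tools. The zero--infinity law and its special cases are stated in Section~\ref{sec:main}, and the locked channel in Section~\ref{sec:lock}. Section~\ref{sec:sum} discusses what remains open. The proofs are deferred to the appendices.

\section{Definitions and Related Work}
\label{sec:def}
\subsection{Notation, States, and Information Measures}
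Systems are finite-dimensional unless stated otherwise, and logarithms are to base two. A system $X$ has dimension $|X|$ and maximally mixed state $\pi_X$. We write $\Phi_X$ for the projector onto the standard maximally entangled vector of $X$ and a copy $\bar X$. A vector $\xi$ in a subscript stands for the appropriate marginal of $\kb{\xi}$.

The \emph{entropy deficit} of a state $\rho_{XY}$ is
\begin{align}
\Delta(X|Y)_\rho=\log|X|-H(X|Y)_\rho=D(\rho_{XY}\|\pi_X\otimes\rho_Y)\,,
\end{align}
and we write $\Delta(X)_\rho$ if $Y$ is trivial. It satisfies $\Delta(X_1X_2|Y)=\Delta(X_1|Y)+\Delta(X_2|X_1Y)$, and it cannot decrease when $Y$ is enlarged. We extend it to all $\rho\succeq0$ by homogeneity of degree one. Then $0\le\Delta(X|Y)_\rho\le2\,\Tr(\rho)\log|X|$, and
\begin{align}
\Delta(X|Y)_{\rho+\sigma}\le\Delta(X|Y)_\rho+\Delta(X|Y)_\sigma\le\Delta(X|Y)_{\rho+\sigma}+\Tr(\rho+\sigma)\,,
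\label{eq:affine}
\end{align}
since conditioning on a classical bit lowers $H(X|Y)$ by an amount between zero and one. Applying (\ref{eq:affine}) to both sides of the identity $\kb{\xi+\zeta}+\kb{\xi-\zeta}=2\kb{\xi}+2\kb{\zeta}$ yields
\begin{align}
\Delta(X|Y)_{\xi+\zeta}\le2\Delta(X|Y)_\xi+2\Delta(X|Y)_\zeta+2\norm{\xi}^2+2\norm{\zeta}^2\,.
\label{eq:super}
\end{align}
This is a conditional form of the bound on superpositions in \cite{LPS}.

For $\rho_{XY}\succeq0$, let
\begin{align}
\mu(X|Y)_\rho=\min\{\Tr(\sigma_Y):\rho_{XY}\preceq\one_X\otimes\sigma_Y\}\,,\qquad F(X|Y)_\rho=\frac{\mu(X|Y)_\rho}{|X|}\,.
\end{align}
For a state, $-\log\mu$ is the conditional min-entropy, and $F$ is the best fidelity with $\Phi_X$ that can be reached by acting on $Y$ \cite{KRS}. The quantity $\mu$ is invariant under unitaries on $X$, and conjugation by an operator $O$ on $Y$ multiplies it by at most $\norm{O}^2$. From $\rho_{XY}\preceq|X|\,\one_X\otimes\rho_Y$ and the Cauchy--Schwarz inequality,
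\begin{align}
&\mu(X|Y)_\rho\le|X|\,\Tr(\rho)\,,\qquad \mu(X|Y)_\rho\le\mu(X|YY')_\rho\le|Y'|^2\mu(X|Y)_\rho\,,\label{eq:mudim}\\
&\mu(X|Y)_{\xi_1+\dots+\xi_r}\le r\sum_{i=1}^r\mu(X|Y)_{\xi_i}\,.\label{eq:musum}
\end{align}
The smooth min-entropy $H_{\min}^\eps(X|Y)_\rho$ of a state is the maximum of $-\log\mu(X|Y)_{\rho'}$ over $\rho'\succeq0$ with $\Tr(\rho')\le1$ and $\lVert\sqrt\rho\sqrt{\rho'}\rVert_1^2\ge1-\eps^2$.

\subsection{Quantum Multiple-Access Channel}
Let $\cL_{A_1\to A_1'E}$ be a cribbing channel, with marginal $\cT_{A_1\to A_1'}=\Tr_E\circ\cL$. We allow the communication channel $\cN_{A_1'^kA_2\to B}$ to act on $k$ uses of $\cL$ at a time. The result is a MAC with cribbing $\cN\circ\cL^{\otimes k}$ in the sense of \cite{PDB}, with senders Alice~1 and Alice~2 and receiver Bob. When $E^k$ is ignored, it reduces to
\begin{align}
\cM_{A_1^kA_2\to B}=\cN\circ(\cT^{\otimes k}\otimes\mathrm{id}_{A_2})\,.
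\label{eq:M}
\end{align}
Let $\cK_k$ be the set of states $\cT^{\otimes k}(\theta)$, where $\theta$ ranges over the states of $A_1^k$. This compact convex set consists of the states that Alice~1 can prepare on $A_1'^k$.

\begin{definition}
\label{def:rep}
A \emph{collapsed state of order $k$} is a state of the form
\begin{align}
\sigma_{A_1'^k}=\frac1q\,\Tr_{E^k}\left[(\one\otimes K)\cL^{\otimes k}(\theta)\right]\,,
\label{eq:collapse}
\end{align}
where $\theta$ is a state of $A_1^k$, $0\preceq K\preceq\one$ acts on $E^k$, and $q>0$ is the probability of the outcome $K$. The cribbing channel has \emph{reproducible collapse} if, for every $k$, all collapsed states of order $k$ belong to $\cK_k$.
\end{definition}

\subsection{Coding with Cribbing}
We use the codes of \cite[Definition 4]{PDB}, applied to $\cN\circ\cL^{\otimes k}$. Alice~1 encodes her message in a state of all her inputs. Alice~2 measures the cribbing systems, and her input state is a function of her message and of the outcomes. In the strictly-causal setting, the state of her first $i$ inputs depends only on outcomes from the first $i-1$ time instances. In the causal setting, it may also depend on the $i$th outcome. In the non-causal setting, she measures all cribbing systems in advance. Her states at different times are only required to be consistent under the partial trace. In particular, she may keep a quantum memory that is entangled with her earlier inputs. No entanglement is shared in advance.

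The largest sum-rates $R_1+R_2$ that are achievable with vanishing average error are denoted by $\Csum{s-c}\le\Csum{caus}\le\Csum{n-c}$. The \emph{full-cooperation capacity} is the classical capacity of (\ref{eq:M}) as a single-user channel \cite{Wilde},
\begin{align}
C(\cM)=\lim_{n\to\infty}\frac1n\chi(\cM^{\otimes n})\,,
\end{align}
where $\chi$ is the Holevo information. The cooperating encoder may entangle all the inputs, across transmitters and across time. She does not receive $E$.

\begin{remark}
\label{rem:classical}
If $B$ is classical, then $\Csum{s-c}\le C(\cM)$ for every $\cL$. Indeed, given the message pair $M$ and $B^{i-1}$, the letter $B_i$ is the output of $\cM$ on some input state. Hence $I(M;B^n)\le\sum_iI(MB^{i-1};B_i)\le n\chi(\cM)$, and Fano's inequality applies.
\end{remark}

\subsection{Related Work}
The closest earlier result is that of Smith and Smolin \cite{SS}, which builds on \cite{BDSS}. Their channel has classical capacity at most $2$. If its key of $O(\log^2d)$ bits is fed back, then the rate $\frac23\log d$ is achievable. Giving this key to Alice~2 as her cribbing system produces one example in which cribbing beats full cooperation. It does not decide the question for a prescribed $\cL$.

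A small key can lock an unbounded amount of accessible information \cite{DHLST} or of entanglement cost \cite{HHHO}. This was recently shown for two-way distillable entanglement and secret key as well \cite{Lock}. We need an analogous effect for the regularized classical capacity, with the key known to the receiver throughout, and with the right dependence on the key size. Converse bounds for unlimited classical feedback are developed in \cite{WildeFB}. Gains from entanglement that is shared in advance, over classical MACs and relay channels, are studied in \cite{YJ,MP}.

\section{Information Theoretic Tools}
\label{sec:tools}
Besides the Holevo--Schumacher--Westmoreland (HSW) theorem and Uhlmann's theorem \cite{Wilde}, we rely on the following published results.

\begin{enumerate}[(T1)]
\item \emph{Additivity} \cite{Shor}. If $\mathcal{Q}$ is entanglement breaking, then $\chi(\mathcal{Q}\otimes\cG)=\chi(\mathcal{Q})+\chi(\cG)$ for every channel $\cG$.

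\item \emph{Substate theorem} \cite[Theorem 1]{JN}. For states $\rho,\sigma$ with $D(\rho\|\sigma)<\infty$ and $\eps\in(0,1)$, there is a state $\rho'$ with $\lVert\sqrt\rho\sqrt{\rho'}\rVert_1^2\ge1-\eps$ and $\rho'\preceq(1-\eps)^{-1}2^{(D(\rho\|\sigma)+1)/\eps}\sigma$.

\item \emph{Chain rule} \cite{DBWR,VDTR}. For $\eps\in(0,\frac14)$,
\begin{align}
H_{\min}^{4\eps}(X_1X_2|Y)\ge H_{\min}^\eps(X_1|Y)+H_{\min}^\eps(X_2|X_1Y)-\log(2/\eps^2)\,.
\end{align}

\item \emph{Decoupling} \cite{DBWR}. Let $D=D'D''$ consist of qubits, and let $U$ be uniform over the Clifford group of $D$, which is a unitary two-design. For $\rho_{DR}\succeq0$,
\begin{align}
\Ex_U\norm{\Tr_{D''}(U\rho U^\dagger)-\pi_{D'}\otimes\rho_R}_1\le\sqrt{\Tr(\rho)\,\mu(D|R)_\rho\,|D'|/|D''|}\,.
\end{align}

\item \emph{Continuity} \cite{WinterCont}. For $\rho_{XY}\succeq0$, we have $\Delta(X|Y)_\rho\le\norm{\rho-\pi_X\otimes\rho_Y}_1\log|X|+2\,\Tr(\rho)$.

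\item \emph{Quantum expanders} \cite{Hastings}. For every $\lambda>0$ there is a $d$ such that, for infinitely many $N$, there are unitaries $U_1,\ldots,U_d$ on $\mathbb{C}^N$ with $\lVert\frac1d\sum_uU_u\otimes\bar U_u-\Phi_{\mathbb{C}^N}\rVert\le\lambda$.
\end{enumerate}

We also use the pretty-good recovery map. Given a state $\rho_{XY}$, restrict $Y$ to the support of $\rho_Y$, and put $\rho[O]=\Tr_X[(O\otimes\one)\rho]$. The map $O^{\mathsf T}\mapsto\rho_Y^{-1/2}\rho[O]\rho_Y^{-1/2}$ is unital and completely positive, so it is the adjoint of a channel from $Y$ to $\bar X$. Applying that channel to $\rho$ gives the \emph{recovered state} $\omega_{X\bar X}$. For Hermitian $O$,
\begin{align}
\Tr[\omega\,(O\otimes\bar O)]=\Tr\left[\big(\rho_Y^{-1/4}\rho[O]\rho_Y^{-1/4}\big)^2\right]\,.
\label{eq:omega}
\end{align}
If $X=X_1X_2$, then $\omega_{X_1\bar X_1}$ is the recovered state of $\rho_{X_1Y}$. By the definition of $\mu$,
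\begin{align}
\omega\preceq\one_X\otimes\sigma_{\bar X}\quad\text{for some $\sigma_{\bar X}$ with}\quad\Tr(\sigma_{\bar X})=\mu(X|Y)_\rho\,.
\label{eq:omegadom}
\end{align}
Furthermore,
\begin{align}
F(X|Y)_\rho^2\le\Tr(\omega\,\Phi_X)\le F(X|Y)_\rho\,.
\label{eq:BK}
\end{align}
The second inequality follows from (\ref{eq:omegadom}), and the first is the theorem of Barnum and Knill \cite{BK}.

\section{Main Results}
\label{sec:main}
\subsection{A Zero--Infinity Law}
Our main theorem divides all cribbing channels into two classes.

\begin{theorem}
\label{th:main}
Consider a finite-dimensional cribbing channel $\cL_{A_1\to A_1'E}$, and let $\cM$ be as in (\ref{eq:M}).
\begin{enumerate}[1)]
\item If $\cL$ has reproducible collapse, then for every $k$ and every $\cN_{A_1'^kA_2\to B}$,
\begin{align}
\Csum{n-c}(\cN\circ\cL^{\otimes k})\le C(\cM)\,.
\end{align}
\item Otherwise, there are $\gamma>0$ and $k_0$, depending only on $\cL$, with the following property. For every $k\ge k_0$ and every $\Gamma>0$, there is a finite-dimensional channel $\cN_{A_1'^kA_2\to B}$ such that
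\begin{align}
\Csum{s-c}(\cN\circ\cL^{\otimes k})\ge2^{\gamma k}\,C(\cM)+\Gamma\,.
\end{align}
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Part~1 is a simulation argument. For part~2, a hyperplane separating a collapsed state from the preparable states is turned into a guessing game. The communication channel extracts a key from $A_1'^k$, and Alice~2 guesses this key with a higher probability than any choice of the input $A_1^k$ would permit. The guess arrives too late to influence what she has sent. However, if she has sent half of a maximally entangled state, it tells her which part of the other half to use. The channel of Section~\ref{sec:lock} ensures that, up to a constant factor and an additive term, both she and the cooperating encoder are paid in proportion to their guessing probabilities.

\begin{remark}
In part~2, $k$ is fixed while $\Gamma$ grows. Thus the gain is not bounded by any function of the dimensions of $A_1^k$, $A_1'^k$, and $E^k$. It is achieved with $R_1=0$, a fixed input state of Alice~1, and a fixed cribbing measurement.
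\end{remark}

\subsection{Classical Cribbing}
Suppose that the input $A_1\equiv X_1$ and the observation $E\equiv Z$ are classical, while $A_1'$ may be quantum:
\begin{align}
\cL(\rho)=\sum_{x,z}\langle x|\rho|x\rangle\,Q(z|x)\,\sigma^{x,z}_{A_1'}\otimes\kb{z}\,.
\label{eq:classical}
\end{align}
Let $\sigma^x=\sum_zQ(z|x)\sigma^{x,z}$.

\begin{corollary}
\label{co:classical}
The channel (\ref{eq:classical}) has reproducible collapse if and only if every $\sigma^{x,z}$ with $Q(z|x)>0$ lies in the convex hull of the states $\sigma^{x'}$. In every other case, part~2 of Theorem~\ref{th:main} applies.
\end{corollary}

See Appendix~\ref{app:tests} for the proof. The classical-quantum MACs with noiseless or noisy cribbing in \cite{PDB} have $A_1'=X_1$, and hence reproducible collapse. On the other hand, let $A_1$ be trivial, let $A_1'$ be a fair bit, and let $Z$ be this bit observed through a binary symmetric channel. Then part~2 applies for every crossover probability other than $\frac12$.

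\begin{remark}
The last example and its tensor powers are robust in the sense of \cite[Definition 1]{PDB}, whereas the regularized decode-forward region has sum-rate at most $C(\cM)$. Hence the converse in \cite[Theorem 3, part 2]{PDB} cannot hold for all robust cribbing channels. Its proof identifies the auxiliary variable of Alice~2 with her message, although her input state also depends on the cribbing outcomes. This does not affect the achievability part.
\end{remark}

\subsection{Cribbing on the Entire Environment}
Next, suppose that Alice~2 receives everything that does not reach $A_1'$, so that $\cL(\rho)=V\rho V^\dagger$ for an isometry $V$. Let $\cS\subseteq\cH_{A_1'}\otimes\cH_E$ be the range of $V$, and let $\Sigma\subseteq\cH_{A_1'}$ be the support of $\cT(\one)$.

\begin{corollary}
\label{co:iso}
An isometric cribbing channel has reproducible collapse if and only if $\Sigma\otimes e\subseteq\cS$ for some nonzero vector $e\in\cH_E$. In every other case, part~2 of Theorem~\ref{th:main} applies.
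\end{corollary}

The proof is in Appendix~\ref{app:tests}. The condition says that Alice~1 can send any state on $\Sigma$ noiselessly, leaving the environment in a fixed state. It fails for the coherent copy $|x\rangle\mapsto|x\rangle|x\rangle$ of a nontrivial alphabet. Thus coherent and classical copying fall on opposite sides of the law, although they induce the same channel $\cT$.

\begin{remark}
Collapsed states of order one do not suffice in Definition~\ref{def:rep}. If $\cS$ is the symmetric subspace of two qubits, then $\cK_1$ contains every qubit state. Yet $\cS$ contains no subspace $\mathbb{C}^2\otimes e$, so the collapse is not reproducible.
\end{remark}

\section{A Locked Channel}
\label{sec:lock}
Let $\ell$ be a multiple of four, and let $D$ consist of $\ell$ qubits, the first $3\ell/4$ of which form $D'$. Consider unitaries $W_s:A\to DC$, indexed by a key $s\in[1:m]$. The channel $\cG_s$ applies $W_s$, applies a uniformly random Clifford unitary $U$ to $D$, and outputs $D'$ together with the name of $U$. Define
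\begin{align}
\cG_{A\to B}(\rho)=\frac1m\sum_{s=1}^m\kb{s}\otimes\cG_s(\rho)\,.
\label{eq:G}
\end{align}
Thus the key is drawn at random and is shown to the receiver.

\begin{theorem}
\label{th:lock}
There is an absolute constant $\kappa$ with the following property. For every $m$, there are arbitrarily large $\ell$ for which one can choose a finite-dimensional system $A$ and unitaries $W_1,\ldots,W_m$ such that
\begin{align}
\Delta(B^n)_{\cG^{\otimes n}(\rho)}\le n\,\frac{\kappa\ell}{m}
\label{eq:lock}
\end{align}
for all $n$ and all states $\rho$ of $A^n$. In particular, $C(\cG)\le\kappa\ell/m$.
\end{theorem}

The proof occupies Appendix~\ref{app:lock}. The order $\ell/m$ is the best possible for channels of this form, since coding for one fixed key achieves $\ell/(2m)$. The exponent matters for Theorem~\ref{th:main}: a bound of order $\ell/\sqrt m$ would cover only those games in which cribbing improves the guessing probability by a factor above $\sqrt2$.

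The input $A$ consists of $\ell$ layers of rapidly growing dimensions, each of which contributes one qubit to $D$. The argument has three steps.
\begin{enumerate}[(i)]
\item The layers are much larger than the output. By monogamy, the outputs of the other channel uses are therefore far from maximally entangled with any layer of a typical use. We use a chain rule in random order, in the spirit of \cite{BH}.
\item Under this condition, a quantum expander forces a block of layers to have a small deficit for most keys. We represent the event of a large deficit by a projection, and show that projections of different blocks commute in a limit. The idea that large entropies act as operators is familiar from holography \cite{ADS,Harlow}.
\item Averages over many blocks then almost commute, so they behave like classical variables, of which only a bounded number can be large at once. For the remaining keys, the random Clifford unitary removes the deficit.
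\end{enumerate}

To turn entanglement into a rate, we add a measurement channel $\cW$ on $\ell$ qubits. It applies a uniformly random Clifford unitary, measures in the computational basis, and outputs the outcome and the name of the unitary. Channels of this type are known to have a small capacity and a large entanglement-assisted capacity \cite{Holevo}. The following consequence is proved at the end of Appendix~\ref{app:main}.

\begin{corollary}
\label{co:fb}
For $m$ and $\ell$ as in Theorem~\ref{th:lock}, $C(\cG\otimes\cW)\le\kappa\ell/m+1$. If the receiver feeds back the key after each use, then every rate below $\ell/2$ is achievable. Hence, for any fixed $m>2\kappa$, feedback of $\log m$ bits per use can increase the classical capacity by an arbitrarily large amount.
\end{corollary}

\section{Summary and Discussion}
\label{sec:sum}
We have determined the cribbing channels for which full cooperation bounds the sum-rate of every MAC built on any number of their uses. They are exactly the channels with reproducible collapse. For all others, strictly-causal cribbing can give an unbounded gain. The class is the same for strictly-causal, causal, and non-causal cribbing. This differs from the classical theory, where strictly-causal cribbing never gives a gain over full cooperation (see Remark~\ref{rem:classical}).

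The law classifies cribbing channels, and does not give the capacity of a prescribed MAC. The MACs that we construct are extremely large, and two of their parameters are obtained by compactness. They act on $k\ge k_0$ uses of $\cL$ because the constant $\kappa$ has to be overcome. We do not know which cribbing channels admit a gain with $k=1$. We also do not know whether reproducibility has a finite test beyond the classical and isometric cases.

\appendices

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}
\subsection*{Part 1}
Consider a non-causal code of length $n$. Given the messages $(m_1,m_2)$, the input to $\cN^{\otimes n}$ is
\begin{align}
\sum_zq(z)\,\sigma^{z}_{A_1'^{kn}}\otimes\rho^{z}_{A_2^n}\,,
\end{align}
where $z$ is the cribbing outcome, and each $\sigma^z$ is a collapsed state of order $kn$. By assumption, $\sigma^z=\cT^{\otimes kn}(\theta^z)$ for some state $\theta^z$. A cooperating encoder who sends $\sum_zq(z)\theta^z\otimes\rho^z$ through $\cM^{\otimes n}$ produces the same output. This is a single-user code of rate $R_1+R_2$ with the same probability of error.

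\subsection*{Part 2}
\subsubsection*{The guessing game}
Let $\sigma\notin\cK_{k_1}$ be a collapsed state of some order $k_1$, obtained from $\theta$, $K$, and $q$ as in (\ref{eq:collapse}). By the separating hyperplane theorem, there is a Hermitian $\Lambda_1$ such that
\begin{align}
\Tr(\Lambda_1\sigma)>c\equiv\max_{\tau\in\cK_{k_1}}\Tr(\Lambda_1\tau)\,.
\end{align}
After scaling and adding a multiple of the identity, we may assume $\frac14\one\preceq\Lambda_1\preceq\frac12\one$, so that $\frac14\le c\le\frac12$. Complete $\Lambda_1$ to a POVM by $\Lambda_0=c\one$ and $\Lambda_\perp=\one-\Lambda_0-\Lambda_1$. For any input of Alice~1, each of the outcomes $0$ and $1$ has probability at most $c$. Now let Alice~1 send $\theta$, and let Alice~2 guess $1$ if she obtains the outcome $K$, and $0$ otherwise. Her guess is correct with probability
\begin{align}
p=(1-q)c+q\,\Tr(\Lambda_1\sigma)>c\,.
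\end{align}

\subsubsection*{The communication channel}
Given $k\ge k_1$, put $r=\lfloor k/k_1\rfloor$ and $m=2^r$, and identify $[1:m]$ with $\{0,1\}^r$. Take $\ell$, $A$, and $\cG$ from Theorem~\ref{th:lock}. Let $A_2=A\bar D$, where $\bar D$ has $\ell$ qubits. The channel $\cN$ measures $r$ disjoint groups of $k_1$ systems $A_1'$ with the POVM above, and discards the rest of $A_1'^k$. If no outcome is $\perp$, the outcomes form a key $S$, and the first output of $\cN$ consists of $S$ and $\cG_S$ applied to $A$. Otherwise, the first output is an erasure symbol. In either case, the second output is $\cW$ applied to $\bar D$.

\subsubsection*{Upper bound for full cooperation}
The operators $(\cT^\dagger)^{\otimes k_1}(\Lambda_1)$ and $(\cT^\dagger)^{\otimes k_1}(\Lambda_0)=c\one$ commute. Hence the POVM on $A_1^k$ that produces the key is diagonal in some basis $\{|x\rangle\}$, with elements $\sum_xP(s|x)\kb{x}$ and $P(s|x)\le c^r$.

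Let $\mathcal{Q}$ be the measurement in this basis. Let $\cG'$ act as $\cG$ with probability $mc^r\le1$, and output an erasure symbol otherwise. Each key appears at the output of $\cG'$ with probability $c^r$. Thus $\cM$ is obtained from $\mathcal{Q}\otimes\cG'\otimes\cW$ by processing the output: given $x$ and $s$, keep the output of $\cG'$ with probability $P(s|x)/c^r$, erase it otherwise, and discard $x$. By (T1),
\begin{align}
C(\cM)\le k\log|A_1|+\chi(\cW)+C(\cG')\,.
\end{align}
The erasure pattern of $\cG'^{\otimes n}$ is independent of the input. Applying (\ref{eq:lock}) to the unerased positions gives $C(\cG')\le mc^r\cdot\kappa\ell/m$.

For any input to $\cW$, the two-design property bounds the average collision probability of the outcome by $2/(2^\ell+1)$. The entropy of the outcome given the unitary is therefore at least $\ell-1$, and $\chi(\cW)\le1$. Altogether,
\begin{align}
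C(\cM)\le\kappa c^r\ell+k\log|A_1|+1\,.
\label{eq:upper}
\end{align}

\subsubsection*{Encoding with strictly-causal cribbing}
Alice~1 always sends $\theta^{\otimes r}$, padded with a fixed state. At time $i$, Alice~2 performs the following.
\begin{enumerate}[(i)]
\item She prepares $A\bar A$ in the state $\Phi_A$. She sends $A$, together with the system $\bar D$ left from time $i-1$. At time $1$, the latter is in a fixed state.
\item She measures the $r$ groups of cribbing systems, and obtains a guess $Z\in\{0,1\}^r$.
\item She applies the complex conjugate $\bar W_Z:\bar A\to\bar D\bar C$ and discards $\bar C$. She applies to $\bar D$ a Pauli operator indexed by her code letter $x_i$, and stores $\bar D$.
\end{enumerate}
This is a valid strictly-causal encoder, as step (iii) does not affect the state of the systems already sent.

\subsubsection*{Rate analysis}
Bob combines the first output at time $i$ and the second output at time $i+1$ into a system $\tilde B_i$. Then $x_i\mapsto\tilde B_i$ is a memoryless classical-quantum channel, and $n+1$ time instances provide $n$ uses of it. Let $X$ be uniform over the Pauli operators, and let $J$ be the indicator of the event that a key is produced and equals $Z$. Then $J$ is independent of $X$, and $\Pr(J=1)=p^r$.

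Given $J=1$, the system $D\bar D$ is in the state $\Phi_D$ before the Pauli and Clifford unitaries act. Condition also on the key and on the two Clifford unitaries, all of which Bob knows and all of which are independent of $X$. Let $Y$ be the outcome of $\cW$. Averaging over $X$ makes $D\bar D$ maximally mixed, so $H(D'Y)=3\ell/4+\ell$. Given $X$ and $Y$, the state of $D$ is pure, so $D'$ has entropy at most $\ell/4$. Hence $H(D'Y|X)\le\ell/4+\ell$, and
\begin{align}
I(X;\tilde B|J=1)\ge\ell/2\,.
\label{eq:half}
\end{align}
By the HSW theorem,
\begin{align}
\Csum{s-c}(\cN\circ\cL^{\otimes k})\ge I(X;\tilde B)\ge I(X;\tilde B|J)-1\ge p^r\ell/2-1\,.
\label{eq:lower}
\end{align}
Fix $0<\gamma<\log(p/c)/k_1$. For all large enough $k$, we have $p^r/2>2^{\gamma k}\kappa c^r$. For each such $k$, part~2 follows from (\ref{eq:upper}) and (\ref{eq:lower}) by taking $\ell$ large. \qed

The same arguments prove Corollary~\ref{co:fb}. The upper bound follows from (T1), Theorem~\ref{th:lock}, and $\chi(\cW)\le1$. With feedback, the sender uses the scheme above with $Z=S$, so that $J=1$ always and (\ref{eq:half}) applies.

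\section{Proof of Corollaries~\ref{co:classical} and~\ref{co:iso}}
\label{app:tests}
\subsection*{Classical Cribbing}
Here $\cK_1$ is the convex hull of the states $\sigma^{x}$, and each $\sigma^{x,z}$ with $Q(z|x)>0$ is a collapsed state of order one. So the condition is necessary. Conversely, a collapsed state of order $k$ is a mixture of products $\bigotimes_i\sigma^{x_i,z_i}$ with all $Q(z_i|x_i)>0$. Under the condition, these products belong to the convex set $\cK_k$. \qed

\subsection*{Isometric Cribbing}
Collapsed states of order $k$ are supported on $\Sigma^{\otimes k}$. If $\Sigma\otimes e\subseteq\cS$, then every state supported on $\Sigma^{\otimes k}$ belongs to $\cK_k$. So the condition is sufficient.

Now assume reproducible collapse. For $v\in\cS^{\otimes k}$, let $\Sigma_v$ be the support of its marginal on $A_1'^k$. Every nonzero $\varphi\in\Sigma_v$ has the form $(\one\otimes\langle f|)v$, so it is a collapsed state up to normalization. A pure state in $\cK_k$ is the image of a pure input. Hence $\varphi\otimes e\in\cS^{\otimes k}$ for some $e\ne0$.

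We claim that one vector $e$ serves for all of $\Sigma_v$. Let $\{\varphi_i\}$ be an orthonormal basis of $\Sigma_v$. Since $\sum_i\varphi_i\otimes\varphi_i\in\Sigma_{v\otimes v}$, there is a nonzero $e'$ with
\begin{align}
\Big(\sum_i\varphi_i\otimes\varphi_i\Big)\otimes e'\in\cS^{\otimes k}\otimes\cS^{\otimes k}\,.
\end{align}
Choose $f$ such that $e=(\one\otimes\langle f|)e'\ne0$. Contracting the second factor $\cS^{\otimes k}$ with $\varphi_i\otimes f$ gives $\varphi_i\otimes e\in\cS^{\otimes k}$ for every $i$, as claimed.

The spaces $\Sigma_v$, $v\in\cS$, span $\Sigma$. Hence $\Sigma$ has a basis $\psi_1,\ldots,\psi_d$ with $\psi_i\otimes e_i\in\cS$ and $e_i\ne0$. If the $e_i$ are all parallel, we are done. Otherwise, two of them are linearly independent. Taking $d$-fold tensor products of the two corresponding product vectors, we find nonzero vectors $\eta_i\otimes f_i\in\cS^{\otimes d}$, $i\in[1:d]$, with linearly independent $f_i$. Put
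\begin{align}
v=\sum_{i=1}^d(\psi_i\otimes e_i)\otimes(\eta_i\otimes f_i)\in\cS\otimes\cS^{\otimes d}\,.
\end{align}
The vectors $e_i\otimes f_i$ are linearly independent, so $\psi_i\otimes\eta_i\in\Sigma_v$ for every $i$. By the claim, $\psi_i\otimes\eta_i\otimes e'\in\cS\otimes\cS^{\otimes d}$ for a common $e'\ne0$. Again choose $f$ with $e=(\one\otimes\langle f|)e'\ne0$, and contract the second factor with $\eta_i\otimes f$. This gives $\psi_i\otimes e\in\cS$ for all $i$. \qed

\section{Proof of Theorem~\ref{th:lock}}
\label{app:lock}
\subsection{Channel Construction}
Fix $\lambda=1/40$. Take $d$ from (T6), and fix a list $U_1,\ldots,U_d$ for each of the infinitely many admissible dimensions $N$. Let $\Theta=\frac1d\sum_uU_u\otimes\bar U_u$. Replacing each unitary by its four multiples by $\pm1,\pm\mathrm{i}$ does not change $\Theta$. We may thus assume that each list is invariant under multiplication by $\mathrm{i}$. Since $\Theta$ and $\Theta^\dagger$ fix the maximally entangled vector,
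\begin{align}
\Theta\Theta^\dagger\preceq\lambda^2\one+\Phi_{\mathbb{C}^N}\,.
\label{eq:gap}
\end{align}
Define the absolute constants
\begin{align}
a=d^4\,,\qquad L=a^2\,,\qquad\kappa=3L+2\,.
\end{align}

A \emph{layer} is a system $G=\mathbb{C}^2\otimes\mathbb{C}^2\otimes\mathbb{C}^N$, with $N$ admissible. Let $\cA$ be the set of the $a$ tuples $\alpha=(\alpha_b)_{b\in\mathbb{F}_2^2}$ with entries in $[1:d]$, and put $V_\alpha=\sum_b\kb{b}\otimes U_{\alpha_b}$. The three operators
\begin{align}
O_{\alpha,\sigma}=V_\alpha(\sigma\otimes\one)V_\alpha^\dagger\,,\qquad\sigma\in\{\mathsf{X}\otimes\one,\ \mathsf{Y}\otimes\mathsf{X},\ \mathsf{Z}\otimes\mathsf{X}\}\,,
\end{align}
satisfy the Pauli relations. They define a qubit $Q_\alpha$, which is a tensor factor of $G$.

Given $m$, the input $A=G_1\cdots G_\ell$ consists of $t$ consecutive \emph{blocks} of $w$ layers each, so $\ell=tw$. Here $w$ is a multiple of $4a^m$. Assign to each layer $j$ a function $f_j:[1:m]\to\cA$, in such a way that all $a^m$ functions occur equally often within every block. Let $D_s^i$ consist of the qubits $Q_{f_j(s)}$ of the layers $j$ in block $i$. The unitary $W_s$ identifies $D_s=D_s^1\cdots D_s^t$ with $D$.

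We will choose $t$, then $w$, and finally the dimensions of the layers. Note that the output dimension $|B|$ does not depend on the last choice. We write $G_{<j}=G_1\cdots G_{j-1}$.

\subsection{Three Lemmas}
\begin{lemma}
\label{le:layer}
For a layer $G$ and any state $\rho_{GY}$,
\begin{align}
\frac1a\sum_{\alpha\in\cA}\Delta(Q_\alpha|Y)_\rho\le5\left(\lambda^2+16F(G|Y)_\rho\right)\,.
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\omega_{G\bar G}$ be the recovered state of $\rho$. The relative entropy is at most the sandwiched R\'enyi divergence of order two \cite{Tomamichel}. Expanding $\rho_{Q_\alpha Y}$ in the Pauli basis and using (\ref{eq:omega}), we obtain
\begin{align}
\Delta(Q_\alpha|Y)_\rho\le\log\Big(1+\sum_\sigma\Tr[\omega\,(O_{\alpha,\sigma}\otimes\bar O_{\alpha,\sigma})]\Big)\le\frac1{\ln2}\sum_\sigma\Tr[\omega\,(O_{\alpha,\sigma}\otimes\bar O_{\alpha,\sigma})]\,.
\label{eq:renyi}
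\end{align}
Each of the three matrices $\sigma$ has the form $\sum_b\epsilon_b|b+x\rangle\langle b|$, with $|\epsilon_b|=1$ and $x\ne0$. Hence
\begin{align}
O_{\alpha,\sigma}\otimes\bar O_{\alpha,\sigma}=\sum_{b,b'}\epsilon_b\bar\epsilon_{b'}\,|b+x,b'+x\rangle\langle b,b'|\otimes U_{\alpha_{b+x}}U_{\alpha_b}^\dagger\otimes\bar U_{\alpha_{b'+x}}U_{\alpha_{b'}}^{\mathsf T}\,.
\end{align}
Take $\alpha$ uniformly at random. If $b'\ne b$, then multiplying $U_{\alpha_b}$ by $\mathrm{i}$ preserves the distribution and multiplies the term $(b,b')$ by $-\mathrm{i}$ or $-1$. Such terms have mean zero. Therefore,
\begin{align}
\Ex_\alpha[O_{\alpha,\sigma}\otimes\bar O_{\alpha,\sigma}]=\sum_b|b+x,b+x\rangle\langle b,b|\otimes\Theta\Theta^\dagger\preceq\lambda^2\one+\one\otimes\Phi_{\mathbb{C}^N}\,,
\end{align}
by (\ref{eq:gap}), as the first tensor factor is Hermitian of norm one. By (\ref{eq:omegadom}), $\Tr[\omega(\one\otimes\Phi_{\mathbb{C}^N})]\le4\mu(G|Y)_\rho/N=16F(G|Y)_\rho$. Average (\ref{eq:renyi}) over $\alpha$ and use $3/\ln2<5$.
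\end{IEEEproof}

\begin{lemma}
\label{le:mono}
For any state on $X_1\cdots X_rR$ with all $|X_\nu|=N\ge2$,
\begin{align}
\sum_{\nu=1}^rF(X_\nu|R)^2\le\frac{r+\log|R|}{\log N}\,.
\end{align}
\end{lemma}

\begin{IEEEproof}
Measure the commuting projectors $\Phi_{X_\nu}$ on the recovered state $\omega$ of $X_1\cdots X_r$, and let $\mathsf{I}\subseteq[1:r]$ be the random set of successes. Any state is at most the identity, so $\mu(X_I|R)\le|R|$ for every set $I$. By (\ref{eq:BK}), $\Pr(\mathsf{I}=I)\le\Tr(\omega\,\Phi_{X_I})\le|R|N^{-|I|}$. Hence $\Ex N^{|\mathsf{I}|}\le2^r|R|$, and Jensen's inequality gives $\Ex|\mathsf{I}|\cdot\log N\le r+\log|R|$. Finally, $\Ex|\mathsf{I}|=\sum_\nu\Tr(\omega\,\Phi_{X_\nu})\ge\sum_\nu F(X_\nu|R)^2$, by (\ref{eq:BK}) again.
\end{IEEEproof}

\begin{lemma}
\label{le:list}
For every $m$ there is a positive integer $t$ with the following property. Let $0\preceq M_s\preceq\one$, $s\in[1:m]$, be operators on an arbitrary Hilbert space. Suppose that $\norm{[M_s,M_{s'}]}\le2/t$ for all $s,s'$, and that $\sum_{s\in T}M_s\preceq\frac{L}{20}\one$ for every set $T$ of $L$ keys. Then the spectral projections $\Omega_s$ of $M_s$ for the interval $(\frac18,1]$ satisfy $\sum_s\Omega_s\preceq L\one$.
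\end{lemma}

\begin{IEEEproof}
Let $\phi:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,\frac1{16}]$ and to $1$ on $[\frac18,1]$. Then $\Omega_s\preceq\phi(M_s)$. Suppose that every $t$ admits a counterexample $(M_s^{(t)})_s$. Consider the $C^*$-algebra of bounded sequences of operators, indexed by $t$, modulo the sequences that tend to zero in norm. The classes $\mathbf{M}_s$ of $(M_s^{(t)})_t$ commute, they satisfy the same linear inequalities, and $\norm{\sum_s\phi(\mathbf{M}_s)}\ge L$. At any point of their joint spectrum, however, any $L$ coordinates have average at most $\frac1{20}$. So fewer than $L$ coordinates exceed $\frac1{16}$, and $\norm{\sum_s\phi(\mathbf{M}_s)}\le L-1$. This is a contradiction.
\end{IEEEproof}

From now on, $m$ is fixed and $t$ is given by Lemma~\ref{le:list}.

\subsection{One Channel Use with Side Information}
\begin{lemma}
\label{le:one}
For all large enough $w$, the following holds for every choice of the layer dimensions and every finite-dimensional system $R$. If a state $\rho_{AR}$ satisfies
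\begin{align}
F(G_j|G_{<j}R)_\rho\le2^{-w^2}\quad\text{for all } j\in[1:\ell]\,,
\label{eq:weak}
\end{align}
then $\Delta(B|R)_{\cG(\rho)}\le(3L+1)\ell/m$.
\end{lemma}

\begin{IEEEproof}
For $\rho_{AR}\succeq0$, let $g_s(\rho)$ be the deficit $\Delta(D'|R)$ after $W_s$ and $U$ have been applied, averaged over $U$. The key and $U$ are uniform and independent of $R$, so
\begin{align}
\Delta(B|R)_{\cG(\rho)}=\frac1m\sum_sg_s(\rho)\,,\qquad g_s(\rho)\le\tfrac32\,\ell\,\Tr(\rho)\,.
\label{eq:gs}
\end{align}
Suppose that the lemma fails for infinitely many $w$. For each such $w$, choose a counterexample, and purify it to a unit vector $\psi_w\in\cH_w=\cH_A\otimes\cH_R\otimes\ell^2(\mathbb{N})$. Then
\begin{align}
\sum_sg_s(\psi_w)>(3L+1)\ell\,.
\label{eq:contra}
\end{align}

Fix a free ultrafilter on these values of $w$. All limits, the symbols $O(\cdot)$ and $o(\cdot)$, and the phrase ``almost all $w$'' refer to this ultrafilter. Let $\cH$ be the ultraproduct of the $\cH_w$. This is the Hilbert space of bounded sequences $\xi=(\xi_w)$, with inner product $\lim\langle\xi_w|\zeta_w\rangle$, modulo sequences of norm zero. Let $\psi=(\psi_w)\in\cH$. For unit vectors, we always take representatives consisting of unit vectors.

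By a \emph{subsystem} $X$ we mean a choice of a tensor factor of $AR$ for every $w$. Its complement $X^c$ includes the purifying space. Let $\alg(X)$ be the $*$-algebra of operators on $\cH$ given by bounded sequences of operators on $X$. A prime denotes the commutant in the bounded operators on $\cH$.

\emph{Step 1: A locality principle.} If a closed subspace $\cV\subseteq\cH$ is invariant under all sequences of unitaries on $X^c$, then its projection belongs to $\alg(X)''$.

To see this, let $u\in\alg(X)'$ be unitary, let $\xi\in\cV$, and put $\zeta=u\xi$. The vectors $\xi$ and $\zeta$ assign the same expectation to each element of $\alg(X)$. Taking for this element the sign of the difference of their marginals on $X$, we find that the trace distance between the marginals tends to zero. By Uhlmann's theorem, there are unitaries $v_w$ on $X^c$ with $\norm{\zeta_w-v_w\xi_w}\to0$. Thus $u\xi\in\cV$. The projection onto $\cV$ therefore commutes with all unitaries in $\alg(X)'$, and these span $\alg(X)'$.

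\emph{Step 2: Subspaces of large min-entropy.} For disjoint subsystems $X,Y$ and real $h$, let $\cV(X|Y;h)$ be the closure of the set of vectors that have a representative with
\begin{align}
\mu(X|Y)_{\xi_w}=O(2^{-hw})\,.
\label{eq:Vdef}
\end{align}
This is a subspace by (\ref{eq:musum}). It is invariant under $\alg(Y)$ and under unitaries on $(XY)^c$. By Step~1, its projection belongs to $\alg(Y)'\cap\alg(XY)''$.

A unit vector $\xi$ belongs to $\cV(X|Y;h)$ if and only if
\begin{align}
H_{\min}^\eps(X|Y)_{\xi_w}\ge hw-O(1)\quad\text{for every fixed }\eps\in(0,1)\,.
\end{align}
Indeed, if $\xi$ is in the subspace, then some unit vector satisfying (\ref{eq:Vdef}) is at distance less than $\eps$ from it, and its marginals are admissible in the smoothing for almost all $w$. Conversely, Uhlmann's theorem purifies the optimizers in the smoothing to a vector that satisfies (\ref{eq:Vdef}) and is within $\sqrt2\,\eps$ of $\xi$. It now follows from (T3) that
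\begin{align}
\cV(X_1|Y;h_1)\cap\cV(X_2|X_1Y;h_2)\subseteq\cV(X_1X_2|Y;h_1+h_2)\,.
\label{eq:Vchain}
\end{align}

\emph{Step 3: Commuting projections.} For $i\in[1:t+1]$, let $Y_i$ consist of $R$ and all layers in the blocks before block $i$. For $i\le t$, let $P_{i,s}$ be the projection onto the orthogonal complement of $\cV(D_s^i|Y_i;\frac78)$. By Step~2,
\begin{align}
P_{i,s}\in\alg(Y_i)'\cap\alg(D_s^iY_i)''\subseteq\alg(Y_i)'\cap\alg(Y_{i+1})''\,.
\label{eq:Ploc}
\end{align}
Let $\cZ_i$ be the closure of the set of vectors that have a representative with
\begin{align}
\max_{j\text{ in block }i}F(G_j|G_{<j}R)_{\xi_w}=O(2^{-cw})\quad\text{for every }c>0\,.
\label{eq:Zdef}
\end{align}
This is again a subspace, and it is invariant under unitaries on $Y_{i+1}^c$.

It is also invariant under $\alg(D_s^iY_i)$, for every $s$. Indeed, an operator $O$ on $D_s^iY_i$ is a sum of $4^w$ terms, each a Pauli operator on $D_s^i$ times an operator on $Y_i$ of norm at most $\norm{O}$. The Pauli operator is a product of unitaries on single layers, so it does not change $F(G_j|G_{<j}R)$. The other factor acts within $G_{<j}R$. By (\ref{eq:musum}), applying $O$ multiplies $F(G_j|G_{<j}R)$ by at most $16^w\norm{O}^2$, which preserves (\ref{eq:Zdef}). Hence the projection $Z_i$ onto $\cZ_i$ satisfies
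\begin{align}
Z_i\in\alg(D_s^iY_i)'\cap\alg(Y_{i+1})''\subseteq\alg(Y_i)'\cap\alg(Y_{i+1})''\,.
\label{eq:Zloc}
\end{align}

By (\ref{eq:Ploc}) and (\ref{eq:Zloc}), $Z_i$ commutes with every $P_{i,s}$. If $i<i'$, then the projections of block $i$ lie in $\alg(Y_{i'})''$, and those of block $i'$ lie in $\alg(Y_{i'})'$. So \emph{projections of different blocks commute, even for different keys}. In particular, $\cZ=\bigcap_i\cZ_i$ is invariant under all the $P_{i,s}$. It contains $\psi$, by (\ref{eq:weak}).

\emph{Step 4: Few keys have a large deficit.} Fix a set $T$ of $L$ keys. For a layer $j$, let $n_j$ be the largest number of keys in $T$ that $f_j$ maps to the same value. For a uniformly random function, the $a$ occupancy numbers have mean $L/a$, and their variances sum to at most $L$. So the average of $n_j$ over a block is at most $L/a+\sqrt L=2a$.

Let $\xi$ be a unit vector satisfying (\ref{eq:Zdef}), and put $\delta_s=\lim\Delta(D_s^i|Y_i)_{\xi_w}/w$. By the chain rule and the monotonicity of $\Delta$,
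\begin{align}
\sum_{s\in T}\Delta(D_s^i|Y_i)\le\sum_{j\text{ in block }i}\ \sum_{s\in T}\Delta(Q_{f_j(s)}|G_{<j}R)\le\sum_{j\text{ in block }i}n_j\sum_{\alpha\in\cA}\Delta(Q_\alpha|G_{<j}R)\,,
\end{align}
where the qubits in the $j$th summand belong to $G_j$. Lemma~\ref{le:layer} now gives
\begin{align}
\sum_{s\in T}\delta_s\le2a\cdot a\cdot5\lambda^2=10L\lambda^2\,.
\end{align}

We claim that $\norm{P_{i,s}\xi}^2\le8\delta_s$. We may assume $8\delta_s<1$. Fix $\eps\in(8\delta_s,1)$, so that $(\Delta(D_s^i|Y_i)_{\xi_w}+1)/\eps\le w/8$ for almost all $w$. By (T2) and Uhlmann's theorem, there are unit vectors $\zeta_w$ with
\begin{align}
|\langle\zeta_w|\xi_w\rangle|^2\ge1-\eps\,,\qquad\mu(D_s^i|Y_i)_{\zeta_w}\le(1-\eps)^{-1}2^{w/8}\,2^{-w}\,.
\end{align}
Thus $P_{i,s}\zeta=0$, and hence $\norm{P_{i,s}\xi}^2\le\eps$. This proves the claim. Such vectors $\xi$ are dense in the unit sphere of $\cZ_i$, so
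\begin{align}
\sum_{s\in T}P_{i,s}\preceq80L\lambda^2\,\one=\tfrac{L}{20}\one\quad\text{on }\cZ\,.
\end{align}

On $\cZ$, define $M_s=\frac1t\sum_{i=1}^tP_{i,s}$. By Step~3, only $t$ of the $t^2$ terms in $[M_s,M_{s'}]$ can be nonzero, so its norm is at most $2/t$. Lemma~\ref{le:list} applies, and yields
\begin{align}
\sum_s\norm{\Omega_s\psi}^2\le L\,.
\label{eq:few}
\end{align}

\emph{Step 5: Decoupling.} Fix $s$. The projections $P_{1,s},\ldots,P_{t,s}$ commute, so
\begin{align}
(\one-\Omega_s)\psi=\sum_{I\subseteq[1:t],\ |I|\le t/8}\psi_I\,,\qquad\psi_I=\prod_{i\in I}P_{i,s}\prod_{i\notin I}(\one-P_{i,s})\,\psi\,.
\end{align}
We have $\psi_I\in\cV(D_s^i|Y_i;h_i)$, with $h_i=\frac78$ for $i\notin I$ by definition, and with $h_i=-1$ for $i\in I$ by (\ref{eq:mudim}). Again by (\ref{eq:mudim}), we may replace $Y_i$ by its subsystem $D_s^1\cdots D_s^{i-1}R$. Now
\begin{align}
\sum_ih_i=\tfrac78t-\tfrac{15}8|I|\ge\tfrac{41}{64}t>\tfrac58t\,.
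\end{align}
Repeated use of (\ref{eq:Vchain}) shows that each $\psi_I$, and hence $(\one-\Omega_s)\psi$, belongs to $\cV(D_s|R;\frac58t)$.

Given $\eps>0$, choose $\zeta$ within distance $\eps$ of $(\one-\Omega_s)\psi$ such that $\mu(D_s|R)_{\zeta_w}=O(2^{-5\ell/8})$. Since $|D'|/|D''|=2^{\ell/2}$, the bound in (T4) is $O(2^{-\ell/16})$. Then (T5) gives $g_s(\zeta_w)=O(1)$. By (\ref{eq:super}) and (\ref{eq:gs}),
\begin{align}
g_s(\psi_w)\le2g_s(\zeta_w)+2g_s(\psi_w-\zeta_w)+O(1)\le3\ell\norm{\psi_w-\zeta_w}^2+O(1)\,.
\end{align}
Divide by $\ell$, take the limit, and let $\eps\to0$. This gives $\lim g_s(\psi_w)/\ell\le3\norm{\Omega_s\psi}^2$. By (\ref{eq:few}), the sum over $s$ is at most $3L$, which contradicts (\ref{eq:contra}).
\end{IEEEproof}

\subsection{Many Channel Uses}
Fix any $w$ large enough for Lemma~\ref{le:one}. This fixes $\ell=tw$ and $\beta=\log|B|$. Put $\eta=1/(4m)$. Choose the layer dimensions one after another, so large that
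\begin{align}
\log|G_j|\ge\frac{\ell}{\eta}\Big(1+\frac\beta\eta\Big)\,4^{w^2}\,|G_{<j}|^4\quad\text{for all } j\in[1:\ell]\,.
\label{eq:tower}
\end{align}

Let $\rho$ be any state of $n$ inputs. We index the channel uses by $\nu$, and denote their layers by $G_{\nu,j}$ and their outputs by $B_\nu$. Averaging the chain rule over all orders of the uses gives
\begin{align}
\Delta(B^n)=\sum_{r=1}^n\Ex_{J,\nu}\,\Delta(B_\nu|B_J)\,,
\label{eq:order}
\end{align}
where, in the $r$th term, $J$ is a uniformly random set of $n-r$ uses and $\nu$ is uniform over the other $r$ uses. By (\ref{eq:gs}), each $\Delta(B_\nu|B_J)$ is at most $3\ell/2$.

Suppose that $r\ge\eta n$, and fix $J$. Apply $\cG$ only to the uses in $J$, and put $R=B_J$. The resulting state does not depend on $\nu$, and $\log|R|\le n\beta\le r\beta/\eta$. By (\ref{eq:mudim}), Lemma~\ref{le:mono}, and (\ref{eq:tower}), for every layer $j$,
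\begin{align}
\frac1r\sum_{\nu\notin J}F(G_{\nu,j}|G_{\nu,<j}R)^2\le\frac{|G_{<j}|^4}{r}\sum_{\nu\notin J}F(G_{\nu,j}|R)^2\le|G_{<j}|^4\,\frac{1+\beta/\eta}{\log|G_j|}\le\frac\eta\ell\,4^{-w^2}\,.
\end{align}
By Markov's inequality and a union bound over the $\ell$ layers, condition (\ref{eq:weak}) holds for all but a fraction $\eta$ of the uses $\nu\notin J$. By Lemma~\ref{le:one}, the $r$th term of (\ref{eq:order}) is therefore at most $(3L+1)\ell/m+\frac32\eta\ell$.

Fewer than $\eta n$ terms have $r<\eta n$. Hence,
\begin{align}
\frac1n\Delta(B^n)\le\frac{(3L+1)\ell}{m}+3\eta\ell\le\frac{\kappa\ell}{m}\,.
\end{align}
This is (\ref{eq:lock}). For any input ensemble, $I(X;B^n)\le n\log|B|-H(B^n|X)\le n\kappa\ell/m$, so $C(\cG)\le\kappa\ell/m$. Since $w$ can be taken arbitrarily large, so can $\ell$. \qed

\end{document}
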